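# Noise Annealing Learns Deep Locally Connected ReLU Networks from Any Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Injected noise is known to carry gradient descent past the spurious local optimum of a two-layer convolutional network with one filter. In that model a few random restarts work equally well. We prove that noise succeeds in a deep model where restarts do not. The model is a batch-normalized ReLU network with non-overlapping receptive fields and no weight sharing. The student has the size of the teacher, and the depth may grow like $\log d/\log\log d$ in the input dimension $d$. For every teacher with centered pre-activations and weights of comparable size, perturbed gradient descent with layerwise noise annealing recovers all weights in polynomial time, from arbitrary initialization. Without noise, at any fixed depth and filter size, gradient flow succeeds with probability exponentially small in $d$. The proof shows that a noisy subnetwork measures the norm of its input. This lets each layer be learned before anything below it is known.

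## 1 Introduction

Deep networks are trained by first order methods on non-convex losses, and noise is widely credited with keeping these methods out of bad local optima. Zhou et al. (2019) proved a statement of this kind for a two-layer convolutional network with a single filter. Its loss has a spurious local optimum that traps gradient descent (GD) with constant probability (Du et al., 2018). They showed that GD reaches the global optimum if the weights are perturbed by large noise that is later reduced.

That theorem leaves two parts of the motivating problem open. The network has only one hidden layer. It also has only one trap, which a constant number of restarts avoids without any noise. We therefore ask:

> ***Can noise lead a deep network to its global optimum when there are too many bad optima to avoid by restarting?***

We study deep locally connected ReLU networks with Gaussian input. Every hidden unit reads $p$ units of the previous layer through its own filter, so the number of parameters is of the order of the input dimension. A **teacher** network generates the labels, and a **student** with the same architecture is trained on the squared loss.

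We show that perturbed GD recovers the teacher in polynomial time from any initialization, for depth up to a constant multiple of $p/\log p$. A mini-batch version has a similar guarantee. In contrast, the number of spurious local optima grows exponentially with the width, and so does the number of restarts that noiseless gradient flow needs. To our knowledge, this is the first polynomial-time guarantee that noise overcomes spurious local optima in ReLU networks of unbounded depth and minimal size.

The convergence has two phases, which traverse the network in opposite directions.

- **Phase I goes from the top down.** When a subnetwork is dominated by noise, its mean output is almost a function of the norm of its input. The corresponding teacher unit is positively homogeneous, so it is positively correlated with that norm. Hence every noisy unit is a weak but correctly oriented substitute for its teacher unit. This is enough to learn the layer above it, signs included. We remove the noise one layer at a time, starting at the output.
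- **Phase II goes from the bottom up.** Phase I leaves a small error in each filter, and these errors are amplified with depth. We show that the gradient of a filter is only weakly affected by errors above it. The errors can therefore be removed starting at the input.

Section 2 presents the model and the algorithm. Sections 3 and 4 give the convergence results. Section 5 discusses related work and limitations. The appendices complete the proofs.

**Notations.** We write $\sigma(z)=\max(z,0)$ and $\bar X=X-\mathbb EX$. For a vector, $\|\cdot\|_q$ is the $\ell_q$ norm, and for a random variable it is the $L^q$ norm. We set $\delta=p^{-1/2}$ and $\lambda=\delta^{-1/8}$. The constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on the constant $B$ of Assumption 1. In particular they do not depend on the depth. The symbol $o(1)$ denotes a quantity bounded by $Cp^{-c}$.

## 2 Model and Algorithm

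### 2.1 Neural Network Models

Take $k$ disjoint complete $p$-ary trees of depth $L$. Each has $n=p^L$ leaves. The leaves carry the coordinates of $x\sim N(0,I_d)$, where $d=kn$, and we put $h_j=x_j$ at a leaf $j$. Every other vertex $v$ is a unit, with a layer $\ell(v)\in\{1,\dots,L\}$ and a filter $w_v\in\mathbb R^p$. Indexing its children by $j=1,\dots,p$, it computes

$$Z_v=\sum_j w_{v,j}h_j,\qquad U_v=\bar Z_v/N_v,\qquad h_v=\sigma(U_v),$$

where $N_v=\|\bar Z_v\|_2$. The middle step is batch normalization (Ioffe and Szegedy, 2015) with population statistics. If $o_1,\dots,o_k$ are the roots, the output is $f=\sum_i a_ih_{o_i}$.

Teacher quantities carry a star. We minimize the squared loss with the output bias at its optimal value,

$$\mathcal L(w,a)=\tfrac12\operatorname{Var}(f-f^*)=\tfrac12\sum_{i=1}^k\operatorname{Var}\big(a_ih_{o_i}-a_i^*h_{o_i}^*\big).\tag{1}$$

Gradients are those computed by backpropagation, with $\sigma'(0)=0$.

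**Assumption 1.** All teacher filters are unit vectors, and $1/B\le|a_i^*|\le B$. Every unit $v$ with $\ell(v)\ge2$ satisfies

$$\delta/B\le|w^*_{v,j}|\le B\delta\quad\text{for all } j,\qquad\text{and}\qquad\mathbb EZ_v^*=0.$$

The first-layer filters are arbitrary. The condition $\mathbb EZ^*_v=0$ is one linear constraint on each filter. It says that the teacher is an ordinary bias-free ReLU network with centered pre-activations. It is the deep counterpart of $\mathbf 1^\top a^*=0$, the hardest case for GD in the experiments of Zhou et al. For example, it holds if every filter has $p/2$ entries $\delta$ and $p/2$ entries $-\delta$, in any order.

Throughout, $C_0=C_0(B)$ is a sufficiently large constant, Assumption 1 holds, and

$$p\ge C_0\log n.\tag{2}$$

Equivalently, $L\le p/(C_0\log p)$. The constant $C_0$ is chosen after all the constants $c$ and $C$. Thus $p$ is large and $e^{-cp}\le n^{-cC_0}$.

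**Proposition 2 (Failure without noise).**

1. The loss has at least $2^k-1$ spurious local optima with different sign patterns of $a$.
2. Start gradient flow from $a=0$ and independent uniformly random unit filters. With probability at least $1-(1-2^{-n/p})^k$, some $i$ satisfies $a_ia_i^*\le0$ at all times.

The initialization in part 2 is that of Du et al. (2018) when $\mathbf 1^\top a^*=0$. For fixed $p$ and $L$, recovering the teacher thus takes $e^{\Omega(d)}$ restarts. The proof is in Appendix E.

### 2.2 Optimization Algorithm

A layer is *noisy* if each of its filters $w_v$ is replaced by $w_v+\rho\xi_v$. The vectors $\xi_v\sim N(0,I_p)$ are independent across units and examples. The expectations in the normalization and in (1) then include the noise. We write $\nabla_v$ for the gradient of the resulting loss in $w_v$.

Let $\mathcal K_1$ be the unit ball of $\mathbb R^p$. For $\ell\ge2$, let $\mathcal K_\ell$ be its intersection with $\{w:\mathbf 1^\top w=0\}$.

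> **Algorithm 1: Perturbed GD with Layerwise Noise Annealing**
>
> **Input:** noise level $\rho$, step size $\eta$, epoch length $T$, accuracy $\varepsilon$.
>
> **Initialize:** any weights with $\|w_v\|_2\le1$ and $|a_i|\le B$. Make all layers noisy.
>
> **Phase I.** Take $T$ steps $a\leftarrow a-\eta\nabla_a\mathcal L$. Then, for $\ell=L,\dots,1$:
> - take $T$ steps $w_v\leftarrow\mathrm{Proj}_{\mathcal K_\ell}(w_v-\eta\rho\nabla_v)$ on all filters of layer $\ell$;
> - rescale these filters to unit norm and remove the noise from layer $\ell$.
>
> **Phase II.** For $s=0,\dots,\lceil\log_2(n/\varepsilon)\rceil$, set $\theta_\ell=2^{-s}\lambda^\ell$ and take $T$ steps of the following:
> - for all $v$ with $\theta_{\ell(v)}\le\delta^{3/4}$, set $w_v\leftarrow(w_v-\eta\nabla_v)/\|w_v-\eta\nabla_v\|_2$;
> - if $\theta_L\le\delta^{1/16}$, set $a\leftarrow a-\eta\nabla_a\mathcal L$.

**Remark 3.** Every update uses the end-to-end loss (1), and the schedule is fixed in advance. The noise in a layer never increases. In Phase II the layers are unfrozen from the bottom up and are then trained jointly.

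**Remark 4.** Algorithm 1 uses gradients averaged over the data and the noise. Section 4 replaces both averages by samples.

## 3 Convergence Analysis

Our main result is the following.

**Theorem 5.** Let $\varepsilon\in(0,1)$, $\rho\ge n^{C_0}$, $\eta=(\varepsilon/n)^{C_0}$ and $T=\lceil\eta^{-2}\rceil$. From every initialization, Algorithm 1 stops after $(n/\varepsilon)^{O(1)}$ steps with

$$\|w_v-w_v^*\|_2\le\varepsilon\ \text{ for all } v,\qquad|a_i-a_i^*|\le\varepsilon\ \text{ for all } i.$$

This remains true if each update direction ($\rho\nabla_v$, $\nabla_v$ or $\partial\mathcal L/\partial a_i$) has an arbitrary error of norm at most $\eta$.

By (1), the gradient for a tree depends only on that tree. We therefore fix one tree, with root $o$ and output weight $a$. We follow the plan of Zhou et al. In each phase we first prove *partial dissipativity*: the negative gradient of one block of weights points toward a target, up to a small error. We then deduce convergence.

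A unit filter with $\ell(v)\ge2$ is called *admissible* if $w_{v,j}/w^*_{v,j}\in[1/2,2]$ for all $j$. We set

$$\gamma=n^C(\rho^{-1/8}+e^{-cp}).$$

### 3.1 Phase I: Escaping the Spurious Optima from the Top Down

Suppose that layers $1,\dots,\ell$ are noisy, and let $\rho\to\infty$. Their units become independent of their filters:

$$U_v=\sqrt{Q_v}\,g_v,\qquad Q_v=\frac1p\sum_jx_j^2\ \text{ if }\ell(v)=1,\qquad Q_v=\frac2p\sum_jh_j^2\ \text{ if }\ell(v)\ge2.\tag{3}$$

Here the $g_v$ are independent standard Gaussians, independent of $x$. We call such units *saturated*. The next lemma describes how they correlate with the teacher.

**Lemma 6.** Let $v$ be saturated, with $n_v=p^{\ell(v)}$ leaves below it. Then

$$\operatorname{Cov}(h_v,h_v^*)=\frac{1+O(\delta)}{4\pi n_v}.$$

Moreover, let $h'$ be a copy of $h_v^*$ independent of $h_v$. If $\Phi(s,t)$ is absolutely continuous in $t$ and $|\partial_t\Phi|\le(1+s+t)^2$ on $[0,\infty)^2$, then

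$$|\mathbb E\Phi(h_v,h_v^*)-\mathbb E\Phi(h_v,h')|\le C/n_v.$$

The covariance is small but positive, and to leading order it does not depend on the teacher. This makes the gradient of the parent proportional to the teacher's filter.

**Theorem 7.** Suppose that layers $1,\dots,\ell$ are noisy with filters in the unit ball, that all higher filters are admissible, and that $c/n\le a/a^*\le3$. For each $v$ in layer $\ell$ there are a unit vector $\hat w_v\in\mathcal K_\ell$ and a number $\mu_v\ge n^{-C}$, neither depending on the noisy filters, such that

$$\langle-\rho\nabla_v,\ \hat w_v-w_v\rangle\ge\mu_v\|w_v-\hat w_v\|_2^2-\gamma\qquad\text{for all }w_v\in\mathcal K_\ell.$$

Furthermore $\|\hat w_v-w_v^*\|_\infty\le C\delta^2$, with $\hat w_v=w_v^*$ if $\ell=1$, and $\|\rho\nabla_v\|_2\le n^C$.

Lemma 6 is proved in Appendix B and Theorem 7 in Appendix C.

**Theorem 8.** After Phase I we have $a/a^*\asymp1/n$ and $\|w_v-w_v^*\|_\infty\le C\delta^2$ for all $v$.

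*Proof.* In the first epoch, $a$ minimizes a fixed quadratic with curvature $\operatorname{Var}h_o\asymp1$ and minimizer $a^*\operatorname{Cov}(h_o,h_o^*)/\operatorname{Var}h_o$. Lemma 6 and the comparison with $\rho=\infty$ in Lemma 13 give $a/a^*\asymp1/n$ at the end of this epoch.

Suppose that the claim holds above layer $\ell$. Those filters are then admissible. By Theorem 7 and non-expansiveness of the projection, every step on layer $\ell$ after the first satisfies

$$\|w_v^+-\hat w_v\|_2^2\le(1-2\eta\mu_v)\|w_v-\hat w_v\|_2^2+2\eta\gamma+\eta^2n^C.$$

For large $C_0$, the epoch therefore ends with $\|w_v-\hat w_v\|_2\le\delta^2$. Rescaling gives the claim for layer $\ell$. The constant does not grow from layer to layer, because Theorem 7 only requires admissibility. ∎

### 3.2 Phase II: Converging to the Global Optimum from the Bottom Up

We measure the error of a filter by

$$e_v=\max\big\{\|w_v-w_v^*\|_2,\ \delta^{-1/3}\|w_v-w_v^*\|_\infty\big\}\quad\text{if }\ell(v)\ge2,$$

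and by $e_v=\|w_v-w_v^*\|_2$ if $\ell(v)=1$. The next theorem allows the errors to grow geometrically with the layer. It does not require the student's output to be close to the teacher's.

**Theorem 9.** Let $\theta_\ell=\theta_0\lambda^\ell$ for some $\theta_0>0$. Suppose that there is no noise, that all filters are unit vectors, and that those above the first layer are admissible. Suppose also that

$$c/n\le a/a^*\le3,\qquad|a-a^*|\le\theta_{L+1},\qquad e_v\le\theta_{\ell(v)}\ \text{ for all }v.$$

Then for each $v$ with $\theta:=\theta_{\ell(v)}\le\delta^{3/4}$ there is $\kappa_v\ge n^{-C}$ such that

$$\langle-\nabla_v,\ w_v^*-w_v\rangle\ge\kappa_v\big(c\|w_v-w_v^*\|_2^2-o(1)\theta^2\big).\tag{4}$$

If $\ell(v)\ge2$, there are also numbers $\kappa_{v,j}\asymp\kappa_v$ such that

$$-(\nabla_v)_j=\kappa_{v,j}\big(w^*_{v,j}-w_{v,j}+O(\delta^{1/2}\theta)\big).\tag{5}$$

Finally, $\|h_o-h_o^*\|_2\le C\theta_L$.

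The proof is in Appendix D. The following theorem, applied to the last epoch, gives Theorem 5.

**Theorem 10.** Every epoch of Phase II ends with $e_v\le\theta_{\ell(v)}/4$ for all $v$ and $|a-a^*|\le\theta_{L+1}/4$.

*Proof.* Consider the ratios

$$\frac{\|w_v-w_v^*\|_2}{\theta_{\ell(v)}},\qquad\frac{|w_{v,j}-w^*_{v,j}|}{\delta^{1/3}\theta_{\ell(v)}}\quad(\ell(v)\ge2),\qquad\frac{|a-a^*|}{\theta_{L+1}}.$$

They are all at most $1/2$ when the epoch starts. This follows from Theorem 8 for $s=0$, and from the previous epoch otherwise.

A frozen weight still has its value from Phase I. For a frozen filter, $e_v\le C\delta$ and $\theta_{\ell(v)}>\delta^{3/4}$. For frozen $a$, we have $|a-a^*|\le B$ and $\theta_{L+1}>\delta^{-1/16}$. So the ratios of frozen weights are below $1/4$.

Suppose that all ratios have been at most $1/2$ up to the current step. An active filter above the first layer has entrywise error at most $\delta^{13/12}$, so it is admissible. If $a$ is active, each step moves it toward the point

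$$a^*\operatorname{Cov}(h_o,h_o^*)/\operatorname{Var}h_o+O(\eta)=a^*(1+O(\theta_L)).$$

This preserves $c/n\le a/a^*\le3$. Hence Theorem 9 applies.

The gradient $\nabla_v$ is bounded and orthogonal to $w_v$, so $w_v^+=w_v-\eta\nabla_v+O(\eta^2)$. Also $\theta_\ell\ge\varepsilon/(2n)$. By (4), (5) and the last display, an active ratio that is at least $1/8$ decreases by at least $\eta n^{-C}$ in one step. No ratio changes by more than $1/8$ in one step. Thus all ratios stay at most $1/2$, and all are at most $1/4$ after $T$ steps. ∎

## 4 Extension to Perturbed SGD

The mini-batch algorithm draws $m$ fresh examples at each step, each with its own weight noise. It normalizes by the batch mean and variance. It then backpropagates the empirical version of (1) and uses the result in Algorithm 1.

**Theorem 11.** There is $C_1=C_1(B)$ with the following property. Let $\varepsilon,\beta\in(0,1)$ and $p\ge C_1\log(n/\varepsilon)$. Take $\eta$ and $T$ as in Theorem 5, $\rho=(n/\varepsilon)^{C_1}$, and $m\ge(d/\varepsilon)^{3C_1}/\beta$. From every initialization, the mini-batch algorithm satisfies the conclusion of Theorem 5 with probability at least $1-\beta$.

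*Proof.* Choose $C_1$ so that $\gamma\le\eta$. As long as all earlier errors were at most $\eta$, the proofs of Theorems 8 and 10 show that the iterate satisfies the hypotheses of Lemma 13. By that lemma, the next error exceeds $\eta$ with probability at most $d^C\rho^2/m$. A union bound over the steps and the trees finishes the proof. ∎

## 5 Discussions

**Relation to Zhou et al. (2019).** The two-phase plan and partial dissipativity come from their paper. So does the observation that a heavily perturbed ReLU unit with Gaussian input is positively correlated with the teacher unit. That observation is the case $\ell(v)=1$ of the covariance formula in Lemma 6. In higher layers the inputs are not Gaussian, and the covariance is far smaller than the error of a Gaussian approximation. We use the homogeneity of the whole subnetwork instead. Zhou et al. also noticed that their output weights make progress before their filter. Theorem 8 shows that this order can be followed through any number of layers allowed by (2).

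**Deep Networks with Weight Sharing.** The earlier recovery results that we know for deep non-overlapping networks have one filter per layer.

- Oymak and Soltanolkotabi (2018) approximate the filters by tensor decomposition.
- Bruna (2026) analyzes SGD on a correlation loss at fixed depth. It reaches overlap tending to one when started in a favorable basin.
- Dai and Bruna (2026) treat the squared loss with two hidden layers, and leave greater depth open.

With weight sharing, the filters have only $2^L\le d$ sign patterns, which can be enumerated. Our model has at least $2^{d/p}$. We use normalization, noise and a layerwise schedule, so we do not settle the question of Dai and Bruna for plain SGD.

**Layerwise Training.** Malach and Shalev-Shwartz (2018), Daniely (2026) and Ren et al. (2026) prove layerwise guarantees for other hierarchical data models, building features from the input upward. Phase I runs in the opposite direction and uses no learned features.

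**Smoothing and Annealing.** Hazan et al. (2016) and Kleinberg et al. (2018) prove convergence under assumptions on the smoothed landscape. Damian et al. (2023) use smoothing to amplify the signal in single-index models. Ozgul et al. (2026) obtain an exponential gain from learning rate decay on separable objectives. Their lower bound, like Proposition 2, uses a sum of independent copies of a trap.

**Technical Tools.** The representation behind Lemma 6 is a multiplicative cascade (Kahane and Peyrière, 1976). Lemma 12 uses the splitting method for integration by parts; see Bally and Caramellino (2016).

**Limitations.** The exponents are not optimized, and we report no experiments. Proposition 2 concerns gradient flow, and its exponential rate deteriorates quickly with the size of a tree. We do not cover teachers with biases, overlapping receptive fields, or constant filter size with unbounded depth.

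## References

- V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 2016.
- J. Bruna. The multiscale single-index model: a stylized model for hierarchical feature learning. arXiv:2607.03347, 2026.
- G. Dai, J. Bruna. The multiscale single-index model: an MSE analysis of online SGD dynamics. arXiv:2611.09682, 2026.
- A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. *NeurIPS*, 2023.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- S. S. Du, J. D. Lee, Y. Tian, B. Póczos, A. Singh. Gradient descent learns one-hidden-layer CNN: don't be afraid of spurious local minima. *ICML*, 2018.
- E. Hazan, K. Y. Levy, S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016.
- S. Ioffe, C. Szegedy. Batch normalization. *ICML*, 2015.
- J.-P. Kahane, J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics*, 1976.
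- R. Kleinberg, Y. Li, Y. Yuan. An alternative view: when does SGD escape local minima? *ICML*, 2018.
- E. Malach, S. Shalev-Shwartz. A provably correct algorithm for deep learning that actually works. arXiv:1803.09522, 2018.
- S. Oymak, M. Soltanolkotabi. End-to-end learning of a convolutional neural network via deep tensor decomposition. arXiv:1805.06523, 2018.
- G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.
- Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
- M. Zhou, T. Liu, Y. Li, D. Lin, E. Zhou, T. Zhao. Towards understanding the importance of noise in training neural networks. arXiv:1909.03172, 2019.

## A Preliminaries

### A.1 Backpropagation

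For a noise-free unit $v$, write $\alpha_j=w_{v,j}/N_v$, so that $U_v=\sum_j\alpha_j\bar h_j$. Put $X_j=U_v-\alpha_j\bar h_j$, and define $\alpha_j^*$ and $X_j^*$ in the same way. The pairs $(h_j,h_j^*)$ are independent across the children $j$.

Let $\Pi_v$ be the orthogonal projection in $L^2$ onto $\mathrm{span}\{1,U_v\}$. The derivative of the normalization $Z_v\mapsto U_v$ is $(I-\Pi_v)/N_v$. The backpropagated signals are therefore

$$G_o=(I-\Pi_o)\big[\mathbb 1_{U_o>0}\,a(a^*\bar h_o^*-a\bar h_o)\big],\qquad G_j=(I-\Pi_j)\big[\mathbb 1_{U_j>0}\,\alpha_jG_v\big],\tag{6}$$

where the unit $j$ is a child of a noise-free unit $v$. The gradients are

$$-(\nabla_v)_j=\mathbb E[G_v\bar h_j]/N_v,\qquad-\partial_a\mathcal L=a^*\operatorname{Cov}(h_o,h_o^*)-a\operatorname{Var}h_o.\tag{7}$$

The first formula also holds in the highest noisy layer. Note that $\mathbb EG_v=\mathbb E[G_vU_v]=0$.

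### A.2 Regularity of the Units

Call a network *standard* if three conditions hold:

- its first $\ell_0\ge0$ layers are saturated;
- the other layers are noise-free, with unit filters;
- the noise-free filters above the first layer are admissible.

The teacher is standard. For $\varphi:\mathbb R\to\mathbb R$, write $\|\varphi\|=\sup_u|\varphi(u)|/(1+u^2)$.

**Lemma 12.** Every unit of a standard network satisfies

$$\mathbb EU_v^{32}\le C,\qquad\mathbb Eh_v=\frac1{\sqrt{2\pi}}+O(\delta),\qquad\operatorname{Var}h_v=\frac{\pi-1}{2\pi}+o(1),$$

and $\mathbb P(U_v\in I)\le C|I|+e^{-cp}$ for all intervals $I$. If $v$ is noise-free and $\ell(v)\ge2$, then $|\alpha_j|\asymp\delta$ and the following hold, with $U=U_v$.

1. $\mathbb P(X_j\in I)\le C|I|+e^{-cp}$ for all intervals $I$.
2. For measurable $\varphi$ and all $s\in\mathbb R$,
$$\mathbb E\varphi(\alpha_js+X_j)=\mathbb E\varphi(U)+\alpha_js\,\mathbb E[U\varphi(U)]+O\big(\delta^2\|\varphi\|(1+s^2)\big).$$
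3. Every linear combination $Y$ of the $\bar h_j$ satisfies $\mathbb E[Y^2\mathbb 1_{U>0}]=(\frac12+o(1))\mathbb EY^2$.

*Proof.* We use induction on the layer. The hypotheses carried upward are that $\mathbb EU_v^{32}\le M$ for a large absolute constant $M$, that $\operatorname{Var}h_v\in[0.3,0.4]$, and that the law of $U_v$ dominates $0.1$ times Lebesgue measure on $(0,1)$. A noise-free first-layer unit is Gaussian and satisfies them.

*Saturated units.* The variable $Q_v$ is an average of $p$ independent nonnegative variables with mean one and bounded sixteenth moment. Rosenthal's inequality and the lower-tail Chernoff bound give

$$\|Q_v-1\|_{16}\le C\delta,\qquad\mathbb P(Q_v<1/4)\le e^{-cp}.\tag{8}$$

The second bound also holds with two terms removed from the average. All claims now follow from (3).

*Noise-free units with $\ell(v)\ge2$.* We have $N_v\asymp1$, so $|\alpha_j|\asymp\delta$. Rosenthal's inequality bounds $\mathbb EU^{32}$ by an absolute constant plus $C\delta^{30}M$, which is at most $M$. The Berry–Esseen theorem in Wasserstein distance puts $U$ within $C\delta$ of a standard Gaussian. This gives the mean and the variance of $h_v$.

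Let $X$ be the sum $U$ with at most two terms removed, and let $b(z)=2\sin^2(\pi z)$ on $(0,1)$. By hypothesis, $h_j$ can be sampled from the density $b$ with probability $1/20$, and from some other law otherwise. Let $\mathcal E$ be the event that at least $p/40$ terms of $X$ use $b$. Then $\mathbb P(\mathcal E^c)\le e^{-cp}$.

Condition on these choices. On $\mathcal E$, select four disjoint groups $I_1,\dots,I_4$ of $\lfloor p/160\rfloor$ terms that use $b$, and set

$$S_r=-\sum_{j\in I_r}\frac{(b'/b)(h_j)}{|I_r|\,\alpha_j}.$$

The density $b$ has finite Fisher information and vanishes at its endpoints. So the $S_r$ are independent with $\mathbb ES_r^2\le C$. For smooth $\varphi$, integration by parts gives

$$\mathbb E\varphi^{(r)}(y+X)=\mathbb E[\varphi(y+X)S_1\cdots S_r],\qquad r\le4.$$

By approximation, for measurable $\varphi$ the function $y\mapsto\mathbb E[\varphi(y+X)\mathbb 1_{\mathcal E}]$ is $C^3$, with derivatives bounded by $C\|\varphi\|(1+y^2)$.

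In particular $F(y)=\mathbb P(X\le y,\mathcal E)$ has three bounded derivatives. This proves the interval bounds. By Berry–Esseen, $F$ is within $C\delta$ of the Gaussian distribution function. By the Landau–Kolmogorov inequality, $F'$ and $F''$ are within $C\delta^{1/3}$ of their Gaussian counterparts. This gives the lower bound on the law of $U$ and closes the induction.

*Part 2.* Normalize $\|\varphi\|=1$. For all $y$,

$$\mathbb E\varphi(y+X_j)=m_{0,j}+m_{1,j}\,y+O(y^2+\delta^2).$$

This is Taylor's formula for $|y|\le1$, and it follows from the growth bound for $|y|>1$. Substitute $y=y'+\alpha_j\bar h_j$ with $y'\in\{0,\delta\}$ and take expectations. We get $m_{0,j}=\mathbb E\varphi(U)+O(\delta^2)$ and $m_{1,j}=m_1+O(\delta)$, where $m_1=\mathbb E[\varphi(\delta+U)-\varphi(U)]/\delta$. Finally,

$$\mathbb E[U\varphi(U)]=\sum_j\alpha_j\mathbb E[\bar h_j\varphi(U)]=m_1+O(\delta).$$

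*Part 3.* Consider the matrix with entries $\mathbb E[\bar h_i\bar h_j\mathbb 1_{U>0}]$. Its diagonal entries are $(\frac12+O(\delta))\operatorname{Var}h_j$. For $i\ne j$, remove both terms from $U$. Since $\bar h_i$ and $\bar h_j$ are independent and centered, only the mixed second difference of $F$ contributes, up to $e^{-cp}$. As $|F''(y)|\le C(\delta^{1/3}+|y|)$, the entry is $O(\delta^{7/3})$. The off-diagonal part thus has operator norm $O(p\delta^{7/3})=o(1)$. ∎

### A.3 Finite Noise and Finite Batches

**Lemma 13.** Take a standard network with $|a|\le3B$. Replace its saturated layers by noisy layers with $\rho\ge n^{C_0}$ and filters in the unit ball. Let $G_v$ and $h_j$ refer to the standard network. Up to errors of norm at most $\gamma$:

1. the gradients of $a$ and of the noise-free filters are unchanged;
2. in layer $\ell_0$, we have $-\rho\nabla_v=\nu\,(\mathbb E[G_v\bar h_j])_j$, where $\nu=\delta$ if $\ell_0=1$ and $\nu=\sqrt2\,\delta$ otherwise.

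The same holds for the mini-batch gradients with probability at least $1-d^C\rho^2/m$.

*Proof.* Hats denote the modified network. It is evaluated on the same inputs and noise as the standard one. Averages and norms refer to the population or to the batch, according to the case.

In the batch case, we require $n^C$ averages of functions of a single example to be within $1/\rho$ of their expectations. These are the monomials of degree at most four in the variables $U_v,h_j,h_o^*,G_v$, the indicators of $|U_v|\le\rho^{-1/2}$, and the squares of the variables $\Omega$ below. Chebyshev's inequality gives this with the stated probability.

*Forward pass.* Divide the noisy pre-activations by $\rho$. Each normalization is then an affine map, whose coefficients are bounded by $p^C$ in the standard network. Let $\epsilon_\ell$ be $1/\rho$ plus the largest change of these coefficients in layer $\ell$. While the $\epsilon_\ell$ are at most one, we have pointwise

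$$|\hat U_v-U_v|\le p^C(1+\|\xi_v\|_2)\Big[\sum_j|\hat h_j-h_j|+\epsilon_{\ell(v)}\Big(1+\sum_j|h_j|\Big)\Big],$$

where $\xi_v=0$ for noise-free units. Iterating gives $|\hat U_v-U_v|\le\sum_{i\le\ell(v)}\epsilon_i\Omega_{v,i}$. Here $\Omega_{v,i}$ is a fixed function of one example, with $L^4$ norm at most $p^{C(\ell(v)-i+1)}$. The same bound holds before normalization, with $\epsilon_{\ell(v)}$ replaced by $1/\rho$.

The standard deviations in the standard network are bounded below. Hence $\epsilon_\ell\le p^C/\rho+\sum_{i<\ell}p^{C(\ell-i)}\epsilon_i$. It follows that $\epsilon_\ell$ and $\|\hat U_v-U_v\|_2$ are at most $n^C/\rho$.

*Backward pass.* By Lemma 12, the signs of $\hat U_v$ and $U_v$ differ on a set of measure at most $\tau=n^C\rho^{-1/2}+e^{-cp}$. The $G_v$ are bounded in $L^8$, and $I-\hat\Pi_v$ is a contraction in $L^2$. So (6) and Hölder's inequality give

$$\|\hat G_j-G_j\|_2\le C\|\hat G_v-G_v\|_2+n^C\tau^{1/4}.$$

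At the root the same bound holds without the first term. Iterating and using (7) proves the claims for one tree.

*Other trees.* In a batch, they add the empirical inner product of their residual with a centered Jacobian. This Jacobian depends only on our tree and has empirical norm at most $n^C$. Their residuals are independent of it and exchangeable over the batch. The added term therefore has mean zero and variance at most $d^C/m$, and Chebyshev's inequality applies again. ∎

## B Two Key Lemmas

### B.1 The Backpropagated Signal

**Lemma 14.** Consider a standard network with $aa^*>0$, and a unit $v$ with $\ell(v)\ge\ell_0$. The conditional expectation of $G_v$, given the inputs and the noise at or below $v$, has the form $\mathcal G_v(U_v,U_v^*)$. The derivative $K_v=\partial_{u^*}\mathcal G_v$ is nonnegative, and

$$K_v(u,u^*)=\kappa_v\,\mathbb 1_{u>0,\,u^*>0}\,\big(1+O(\delta(1+|u|+|u^*|))\big).\tag{9}$$

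Here $\kappa_o=aa^*$, and $\kappa_j\asymp\delta^2\kappa_v$ for a child $j$ of $v$. Thus $\kappa_v\ge aa^*n^{-2}$. If $v$ is noise-free and $\ell(v)\ge2$, then also

$$\operatorname{Cov}(X_j,X_j^*)\ge-1/2,\qquad\pi_j:=\mathbb P(X_j>0,X_j^*>0)\ge1/7.$$

*Proof.* Activations are nonnegative, so $\operatorname{Cov}(h_i,h_i^*)\ge-\mathbb Eh_i\,\mathbb Eh_i^*$. By Lemma 12, their correlation is at least $-1/(\pi-1)-o(1)>-1/2$. Since $\alpha_i\alpha_i^*>0$, the covariance bound follows. Gaussians with correlation at least $-1/2$ are both positive with probability at least $1/6$. The bivariate central limit theorem gives $\pi_j\ge1/7$.

By (6), $\mathcal G_o$ is explicit and $K_o=aa^*\mathbb 1_{u>0,u^*>0}$. For a child $j$ of $v$, define

$$\Lambda_j(s,t)=\mathbb E\,\mathcal G_v(\alpha_js+X_j,\ \alpha_j^*t+X_j^*).$$

Then (6) gives

$$\mathcal G_j(u,u^*)=\mathbb 1_{u>0}\,\alpha_j\Lambda_j\big(\sigma(u)-\mathbb Eh_j,\ \sigma(u^*)-\mathbb Eh_j^*\big)-b_0-b_1u,\tag{10}$$

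where $b_0,b_1$ are the projection coefficients. They disappear when we differentiate in $u^*$. Hence

$$K_v(z)=aa^*\Big(\prod\alpha\alpha^*\Big)\mathbb 1_{z>0}\,\Gamma_v(z),\qquad z=(u,u^*).$$

The product runs over the edges from $v$ to the root, and $z>0$ means that both coordinates are positive. The number $\Gamma_v(z)$ is the probability that all proper ancestors of $v$ are active in both networks when $(U_v,U_v^*)$ is set to $z$. Put $\kappa_v=aa^*(\prod\alpha\alpha^*)\Gamma_v(0)$.

We prove by downward induction that, for a suitable constant $C'$,

$$|\Gamma_v(z)-\Gamma_v(0)|\le C'\delta(1+|z|)\,\Gamma_v(0).\tag{11}$$

At the root, $\Gamma_o=1$. If (11) holds for $v$, Lemma 12(1) gives $\Gamma_j(0)/\Gamma_v(0)=\pi_j+O(C'\delta)\in[1/8,2]$ for its children. This yields the claim on $\kappa_j$.

Now let $v_1,v_2,\dots$ be the ancestors of $v$, and assume (11) for them. Let $z_r$ and $z_r'$ be the pairs of pre-activations at $v_r$ when $v$ is set to $z$ and to $0$, with all other subtrees shared. Then $|z_r-z_r'|\le(C\delta)^r|z|$ and $\mathbb E|z_r'|^2\le C$. By Lemma 12(1), the event $F_r=\{\mathbb 1_{z_r>0}\ne\mathbb 1_{z_r'>0}\}$ has probability

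$$P_r\le(C\delta)^r|z|+2e^{-cp}.$$

Telescope the difference of the two products of indicators, using the primed values above level $r$. This gives

$$|\Gamma_v(z)-\Gamma_v(0)|\le\sum_r\mathbb E\big[\mathbb 1_{F_r}\Gamma_{v_r}(z_r')\big]\le\Gamma_v(0)\sum_r8^r\big(P_r+CC'\delta\sqrt{P_r}\big).$$

By (2), the last sum is at most $(C+CC'\delta^{1/2})\,\delta(1+|z|)$. Taking $C'=2C$ proves (11), and hence (9). ∎

### B.2 Proof of Lemma 6

In this proof we write $\ell=\ell(v)$, $n=n_v$, $h=h_v$ and $h^*=h_v^*$. The vector $x\in\mathbb R^n$ is the input below $v$.

**Step 1: a cascade.** Iterating (3) gives

$$Q_v=\frac1n\sum_{i=1}^nM_ix_i^2.$$

Here $M_i$ is the product of $2\sigma(g_u)^2$ over the $\ell-1$ units $u$ strictly between leaf $i$ and $v$. Each factor has mean $1$ and second moment $6$. Put

$$\zeta_i=x_i^2-1,\qquad\zeta=\frac1n\sum_i\zeta_i,\qquad Q^0=\frac1n\sum_iM_i.$$

The Marcinkiewicz–Zygmund inequality, applied conditionally on $M$, gives $\|Q_v-Q^0\|_6\le C^\ell n^{-1/2}$.

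**Step 2: the student depends almost only on the norm of $x$.** Suppose $|\varphi(s)|\le(1+s)^2$. We claim that

$$\mathbb E[\varphi(h)\mid x]=b_1\zeta+b_2\zeta^2+R(x),\qquad|b_1|+|b_2|\le C,\qquad\operatorname{Var}R\le C\delta^2/n^2.\tag{12}$$

Let $\chi(q)=\mathbb E\varphi(\sigma(\sqrt q\,g))$. Differentiating the Gaussian density shows that $\chi',\chi'',\chi'''$ are bounded on $[1/4,\infty)$. Redefine $\chi$ on $[0,1/4)$ so that they are bounded everywhere. By (8), this changes the left side of (12) by at most $e^{-cp}$ in $L^2$. Now expand $\chi(Q_v)$ around $Q^0$ and average over $M$.

- The term of order zero is a constant.
- The law of $M$ is invariant under automorphisms of the tree. So $\mathbb E[\chi'(Q^0)M_i]$ does not depend on $i$. The linear term is $b_1\zeta$, with $b_1=\mathbb E[\chi'(Q^0)Q^0]$.
- The cubic remainder has $L^2$ norm at most $C^\ell n^{-3/2}=(C\delta)^\ell/n\le C\delta/n$.
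- The quadratic term is $n^{-2}\sum_{i,i'}A_{ii'}\zeta_i\zeta_{i'}$, where $A_{ii'}=\frac12\mathbb E[\chi''(Q^0)M_iM_{i'}]$.

If $M_i$ and $M_{i'}$ share exactly $r$ factors, then $|A_{ii'}|\le C6^r$. There are at most $n^2p^{-r}$ such pairs. By symmetry, all pairs with $r=0$ have the same coefficient, which we call $b_2$. After $b_2\zeta^2$ is subtracted, the quadratic term has variance at most

$$Cn^{-4}\sum_{i,i'}(A_{ii'}-b_2)^2\le Cn^{-2}\sum_{r\ge1}(36/p)^r\le C\delta^2/n^2.$$

This proves (12).

**Step 3: the teacher is homogeneous.** Write

$$\Phi(s,t)=\Phi(s,0)+\int_0^\infty\partial_t\Phi(s,\tau)\,\mathbb 1_{t>\tau}\,d\tau.$$

Apply (12) to each function $\partial_t\Phi(\cdot,\tau)$. The coefficients and the standard deviation of $R$ acquire a factor $(1+\tau)^2$. Let $\psi_r(t)=\int_0^tb_r(\tau)\,d\tau$ for $r=1,2$. By Lemma 12, $\int(1+\tau)^2\,\mathbb P(h^*>\tau)^{1/2}d\tau\le C$. The Cauchy–Schwarz inequality then gives

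$$\mathbb E\Phi(h,h^*)-\mathbb E\Phi(h,h')=\operatorname{Cov}(\zeta,\psi_1(h^*))+\operatorname{Cov}(\zeta^2,\psi_2(h^*))+O(\delta/n).$$

By Assumption 1, $h^*$ is positively homogeneous in $x$. Gaussian integration by parts and Euler's identity give

$$\operatorname{Cov}(\zeta,\psi_1(h^*))=\frac1n\mathbb E\big[x^\top\nabla_x\psi_1(h^*)\big]=\frac1n\mathbb E[h^*\psi_1'(h^*)]=O(1/n).$$

Homogeneity also gives $h^*=\sqrt{1+\zeta}\,\tilde h$, where $\tilde h$ is independent of $\zeta$ and $\mathbb E\tilde h^{32}\le C$. Thus $\|\psi_2(h^*)-\psi_2(\tilde h)\|_2\le Cn^{-1/2}$. Since $\|\zeta^2\|_2\le C/n$, the second covariance is $O(n^{-3/2})=O(\delta/n)$. This proves the second claim of the lemma.

For $\Phi(s,t)=st$, we have $\chi(q)=\sqrt{q/2\pi}$ on $[1/4,\infty)$. Also $\|Q^0-1\|_2\le C\delta$ by (8), because $Q^0=\mathbb E[Q_v\mid M]$. Hence $b_1=(1+O(\delta))/(2\sqrt{2\pi})$, and

$$\operatorname{Cov}(h,h^*)=\frac{b_1\mathbb Eh^*+O(\delta)}n=\frac{1+O(\delta)}{4\pi n}.\qquad∎$$

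## C Proof for Phase I

We prove Theorem 7. By Lemma 13, it suffices to study the vector $J$ with entries $J_j=\mathbb E[\bar h_j\,\mathcal G(U,U^*)]$ when layers $1,\dots,\ell$ are saturated. We drop the index $v$. Lemma 14 gives $\kappa\ge cn^{-3}$.

**The first layer.** Here $U=\sqrt Q\,g$, where $Q$ depends only on the norm of the patch. Orthogonal maps of the patch that fix $w^*$ leave $(U,U^*)$ unchanged. So $J=\mathbb E[U^*\mathcal G(U,U^*)]\,w^*$. The pairs $(U,U^*)$ and $(U,-U^*)$ have the same law. By (9),

$$\mathbb E[U^*\mathcal G(U,U^*)]=\frac12\mathbb E\Big[|U^*|\int_{-|U^*|}^{|U^*|}K(U,t)\,dt\Big]\ge c\kappa.$$

**Higher layers.** Let $n'=p^{\ell-1}$ and fix $j$. In $U^*=\sum_i\alpha_i^*\bar h_i^*$, replace the $h_i^*$ by independent copies one at a time, beginning with $i=j$. After all replacements, $U^*$ is independent of the student. The $h_i$ are identically distributed and $U$ is symmetric in them. So the final expectation is a number $b$ that does not depend on $j$.

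Replacement $i$ contributes a difference of the form in Lemma 6. Its function $\Phi_i(s,t)$ is the current expectation of $\bar h_j\mathcal G(U,U^*)$ with $(h_i,h_i^*)$ set to $(s,t)$.

*The case $i=j$.* The event $U>0$ is the event $g>0$, unless $Q=0$. By Berry–Esseen, $U^*>0$ has probability $\frac12+O(\delta(1+t))$. So (8) and (9) give

$$\partial_t\Phi_j=(s-\mathbb Eh_j)\,\alpha_j^*\,\mathbb E[K\mid s,t]=\tfrac14\kappa\alpha_j^*(s-\mathbb Eh_j)+O\big(\kappa\delta^2(1+s+t)^2\big).$$

By Lemma 6, this replacement contributes $\kappa(\alpha_j^*+O(\delta^2))/(16\pi n')$.

*The case $i\ne j$.* Now $\partial_t\Phi_i=\alpha_i^*\,\mathbb E[\bar h_jK(U,U^*)\mid s,t]$. The variable $h_j$ is independent of $U^*$, and it enters $K$ only through $Q=Q^-+2h_j^2/p$.

Consider the function $q\mapsto\mathbb E_gK(\sqrt q\,g,u^*)$. The leading term of (9) contributes a constant for $q>0$. By differentiating the Gaussian density, the error term has derivative $O(\kappa\delta(1+|u^*|))$ for $q\ge1/4$. If $Q$ is replaced by $Q^-$, the expectation against $\bar h_j$ vanishes. By (8), $Q^-\ge1/4$ except with probability $e^{-cp}$. Therefore

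$$|\partial_t\Phi_i|\le C\kappa\delta^2p^{-1}(1+s+t).$$

By Lemma 6, these $p-1$ replacements together contribute $O(\kappa\delta^2/n')$. We conclude that

$$J_j=b+\frac{\kappa}{16\pi n'}\big(\alpha_j^*+O(\delta^2)\big).$$

We have $\sum_j\alpha_j^*\mathbb Eh_j^*=0$ and $\mathbb Eh_j^*=(2\pi)^{-1/2}+O(\delta)$. So the average of the $\alpha_j^*$ is $O(\delta^2)$. The projection of $J$ onto $\mathbf 1^\perp$ therefore has entries $\kappa(\alpha_j^*+O(\delta^2))/(16\pi n')$.

**Conclusion.** In both cases, let $J'$ be the projection of $J$ onto the span of $\mathcal K_\ell$, and let $\hat w=J'/\|J'\|_2$. Then $\|J'\|_2\ge n^{-C}$ and $\|\hat w-w^*\|_\infty\le C\delta^2$. For $w\in\mathcal K_\ell$,

$$\langle J,\hat w-w\rangle=\|J'\|_2\,(1-w^\top\hat w)\ge\tfrac12\|J'\|_2\,\|w-\hat w\|_2^2.$$

Also $\|J\|_2\le C\|G_v\|_2\le C$ by Bessel's inequality. Lemma 13 now gives the theorem. ∎

## D Proof for Phase II

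We prove Theorem 9, with $\kappa_v$ from Lemma 14. Split the signal as

$$\mathcal G_v(u,u^*)=\varphi_v(u)+H_v(u,u^*),\qquad\varphi_v(u)=\mathcal G_v(u,u),\qquad H_v(u,u^*)=\int_u^{u^*}K_v(u,t)\,dt.$$

The part $H_v$ pulls the unit toward the teacher. The part $\varphi_v$ carries the errors of the higher layers. We show that its effect is small.

**Step 1: distances.** Let $D_v=\|U_v-U_v^*\|_2$. In the first layer, $D_v=e_v$. Above it, $N_v$ is the Euclidean norm of $(w_{v,j}\|\bar h_j\|_2)_j$, and

$$D_v^2=\sum_j\|\alpha_j^*\bar h_j^*-\alpha_j\bar h_j\|_2^2.$$

So $|N_v-N_v^*|$, $\|\alpha-\alpha^*\|_2$ and $D_v$ are all at most $C(e_v+\max_jD_j)$. Since $\lambda$ is large, induction bounds them by $C\theta$, where $\theta=\theta_{\ell(v)}$. This proves the last claim of the theorem. For $\ell(v)\ge2$ it also gives

$$D_j\le C\theta/\lambda,\qquad|\alpha_j-\alpha_j^*|+\|\alpha_j^*\bar h_j^*-\alpha_j\bar h_j\|_2\le C\delta^{1/3}\theta.\tag{13}$$

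By (9), $\mathbb E[(1+|U_v|)\,|H_v(U_v,U_v^*)|]\le C\kappa_v\theta$. The signal is orthogonal to $1$ and $U_v$, so

$$|\mathbb E[U_v\varphi_v(U_v)]|\le C\kappa_v\theta.\tag{14}$$

**Step 2: expansion at a child.** Let $\ell(v)\ge2$. In this step and the next, $\theta$ need not be small. We drop the index $v$, and put $y=\alpha_js$ and $y^*=\alpha_j^*t$. We claim that

$$\Lambda_j(s,t)=\kappa(y^*-y)\big(\pi_j+O(\delta(1+|s|+|t|))\big)+O\big(\Xi(1+s^2)\big),\tag{15}$$

where $\Xi=\kappa\delta^{1/2}\theta+\delta^2\|\varphi\|$. To see this, write

$$\Lambda_j(s,t)=\mathbb E\varphi(y+X_j)+\mathbb EH(y+X_j,y+X_j^*)+\int_y^{y^*}\mathbb EK(y+X_j,\tau+X_j^*)\,d\tau.$$

By Lemma 12(2) and (14), the first term is a constant plus $O(\Xi(1+s^2))$. By (9) and Lemma 12(1), the third term is the first term on the right of (15).

For the second term, put $W=X_j^*-X_j$, so that $\|W\|_2\le C\theta$. The term equals

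$$\int_0^1\mathbb E\big[W\,K(y+X_j,\ y+X_j+\tau W)\big]\,d\tau.$$

The error term of (9) contributes $O(\kappa\delta\theta(1+|s|))$. The indicator in (9) differs from its value at $y=0$ only if $|X_j|\le|y|$ or $|X_j+\tau W|\le|y|$. Both variables are sums of independent terms of size $O(\delta)$. By Lemma 14, their variances are at least $1/5$. By Berry–Esseen, this event has probability at most $C\delta(1+|s|)$. So by Cauchy–Schwarz, the second term is a constant plus $O(\kappa\delta^{1/2}\theta(1+|s|))$.

This proves (15) up to an additive constant. Since $\mathbb E\Lambda_j(\bar h_j,\bar h_j^*)=\mathbb EG_v=0$, that constant is $O(\Xi)$.

**Step 3: the errors from above.** We show by downward induction that, for a suitable constant $C''$,

$$\|\varphi_v\|\le C''\kappa_v\,\delta^{-2/3}\,\theta_{\ell(v)+1}.\tag{16}$$

At the root, (6) gives $\|\varphi_o\|\le C|a|(|a-a^*|+D_o)\le C\kappa_o\theta_{L+1}$.

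For a child $j$ of $v$, set $u^*=u$ in (10). Then $|t-s|\le\min(1,D_j)$, and (13) gives $|y^*-y|\le C\delta^{1/3}\theta(1+|s|)$. So by (15), the first term of (10) has norm at most $C\delta(\kappa_v\delta^{1/3}\theta+\Xi)$. By (13) and (15), the coefficients $b_0,b_1$ obey the same bound. Since $\kappa_j\asymp\delta^2\kappa_v$,

$$\frac{\|\varphi_j\|}{\kappa_j}\le C\delta^{-2/3}\theta+C\delta\frac{\|\varphi_v\|}{\kappa_v}\le C(1+C''\delta\lambda)\,\delta^{-2/3}\theta.$$

As $\delta\lambda=o(1)$, this proves (16) with $C''=2C$.

**Step 4: proof of (5).** By (16), $\Xi\le C\kappa\delta^{1/2}\theta$. By (7) and (15),

$$-N_v(\nabla_v)_j=\mathbb E[\bar h_j\Lambda_j(\bar h_j,\bar h_j^*)]=\kappa\pi_j\big(\alpha_j^*\operatorname{Cov}(h_j,h_j^*)-\alpha_j\operatorname{Var}h_j\big)+O(\kappa\delta^{1/2}\theta).$$

Step 1 gives $\operatorname{Cov}(h_j,h_j^*)=\operatorname{Var}h_j+O(\theta)$ and $\alpha_j^*=w^*_{v,j}/N_v+O(\delta\theta)$. So (5) holds with $\kappa_{v,j}=\kappa\pi_j\operatorname{Var}(h_j)/N_v^2$.

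**Step 5: proof of (4).** Now let $\theta\le\delta^{3/4}$, and allow $v$ to lie in any layer. Set

$$Y=\sum_j(\alpha_j^*-\alpha_j)\bar h_j.$$

Then $\|Y\|_4\le C\theta$ and $\|U^*-U-Y\|_2\le C\theta/\lambda$. Since $w$ and $w^*$ are unit vectors, $\|Y\|_2\ge c\|w-w^*\|_2$. Using (7) and $\mathbb E[G_vU]=0$,

$$\langle-\nabla_v,w^*-w\rangle=\frac{N_v^*}{N_v}\Big(\mathbb E[Y\varphi(U)]+\mathbb E[YH(U,U^*)]\Big).\tag{17}$$

For the first expectation, Lemma 12(2) gives

$$\mathbb E[Y\varphi(U)]=\mathbb E[YU]\,\mathbb E[U\varphi(U)]+O\big(\delta^2\|\varphi\|\,\|\alpha-\alpha^*\|_1\big).$$

In the first layer this holds with no error, because $(Y,U)$ is Gaussian. We have $\|\alpha-\alpha^*\|_1\le C\theta/\delta$, and $\mathbb E[YU]=-D_v^2/2+O(\theta/\lambda)=o(1)\theta$. By (14) and (16),

$$|\mathbb E[Y\varphi(U)]|\le\big(o(1)+C\delta^{1/3}\lambda\big)\kappa\theta^2=o(1)\kappa\theta^2.$$

For the second expectation, write $H(U,U^*)=(U^*-U)\tilde K$, where $\tilde K$ is the average of $K(U,\cdot)$ between $U$ and $U^*$. By (9), $\|\tilde K\|_4\le C\kappa$ and

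$$\tilde K\ge\kappa\,\mathbb 1_{U>0,\,U^*>0}-C\kappa\delta(1+|U|+|U^*|).$$

Moreover,

$$\mathbb P(U>0\ge U^*)\le\mathbb P(|U|\le\sqrt\theta)+D_v^2/\theta=o(1).$$

Hölder's inequality now gives

$$\mathbb E[YH]\ge\mathbb E[Y^2\tilde K]-C\kappa\theta^2/\lambda\ge\kappa\,\mathbb E[Y^2\mathbb 1_{U>0}]-o(1)\kappa\theta^2.$$

By Lemma 12(3), or by symmetry in the first layer, $\mathbb E[Y^2\mathbb 1_{U>0}]\ge\frac13\|Y\|_2^2$. Substituting in (17) proves (4). ∎

## E Proof of Proposition 2

Fix one tree and any unit filters above the first layer. The $n/p$ first-layer pre-activations $U_j$ are independent standard Gaussians for every choice of the first-layer filters. So $h_o=F((U_j)_j)$, where the Lipschitz function $F$ does not depend on that choice. Similarly $h_o^*=F^*((U_j^*)_j)$.

There is only one path from a first-layer unit to the root. Hence $F$ and $F^*$ are monotone in each coordinate. Let $s_j\in\{\pm1\}$ be the product of their two directions in coordinate $j$, and let $r_j=w_j^\top w_j^*$. Gaussian interpolation gives

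$$\operatorname{Cov}(h_o,h_o^*)=\int_0^1\sum_jr_j\,\mathbb E_t[\partial_jF\,\partial_jF^*]\,dt,$$

where under $\mathbb E_t$ the pair $(U_j,U_j^*)$ has correlation $tr_j$.

Suppose that $s_jr_j<0$ for all $j$. Then every term is nonpositive. The function $F$ is not constant, because $U_o$ has mean zero and variance one. Lemma 14, applied with the student equal to the teacher, shows that no $\partial_jF^*$ vanishes almost everywhere. For $t<1$ the joint density is positive. So the covariance is strictly negative. Under the random initialization the $r_j$ are independent and symmetric, and this event has probability $2^{-n/p}$.

*Part 1.* Minimize the loss of the tree over unit filters and $aa^*\le0$. The minimum is attained, by continuity in the filters and compactness of the spheres. At $a=0$ the loss equals $\mathcal L_0=\frac12\operatorname{Var}(a^*h_o^*)$. Filters with negative covariance give a smaller value. So the minimizer has $aa^*<0$ and is a local optimum.

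Its loss is positive. Indeed, $|a|h_o+|a^*|h_o^*$ cannot be constant, since $h_o\ge0$ and $h_o^*$ is unbounded. Choosing either this point or the teacher in each tree gives $2^k-1$ spurious local optima of (1).

*Part 2.* Along an absolutely continuous path, $\frac d{dt}\sigma(z)=\mathbb 1_{z>0}\,z'$ almost everywhere. So the chain rule holds for the backpropagated gradient, and the loss of each tree is nonincreasing along the flow.

Suppose that a tree starts with negative covariance. By (7), $aa^*$ immediately becomes negative and the loss of the tree falls below $\mathcal L_0$. It can never return to $a=0$, where its loss is $\mathcal L_0$. The trees are initialized independently. So the probability that none of them starts with negative covariance is at most $(1-2^{-n/p})^k$. ∎
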